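\documentclass[onecolumn,pre,aps,amsmath,amssymb]{revtex4-1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\sgn{\mathop{\rm sgn}}
\def\E{\mathbb{E}}

\begin{document}

\title{Sharp transition under worst-case update order at the microscopic stability boundary of a random neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A random network of binary neurons is called microscopically unstable when flipping one neuron reverses, on average, the inputs of $\lambda>1$ neurons. We ask what changes in the long-term behavior of a given network at $\lambda=1$. We consider $N\to\infty$ neurons with independent zero-mean Gaussian connections, self-connections included, and a common threshold tuned to keep $\lambda$ fixed. We prove that the following hold with probability arbitrarily close to one. Under synchronous updating, all trajectories end in a bounded number of states, on both sides of $\lambda=1$. If the neurons are instead updated one at a time, in an order that may depend on the connections, there is a sharp transition. For $\lambda<1$, a flip applied to one of those states never spreads beyond $O(\log N)$ neurons. For $\lambda>1$, one suitably chosen flip can be amplified until all but an arbitrarily small fraction of the neurons agree with any target fixed in advance. In particular, the macroscopic activity can be reversed. The fastest such reversal takes $\exp[(\log N)^{2+o(1)}]$ updates.
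\end{abstract}

\maketitle

\section{Introduction}

Neurons do not share a clock. If a pattern of activity is to count as stable, a small disturbance should remain small whichever neurons happen to respond first. Stability criteria for model networks are nevertheless usually derived for one kind of timing, synchronous or uniformly random, and from the average effect of a single step.

For randomly connected binary neurons, the mean activity and the distance between two states are described by simple maps~\cite{Amari71,Amari74,Derrida86}. Yamanaka, Amari, and Shinomoto~\cite{YAS} computed the mean number $\lambda$ of inputs reversed by one flip, and divided the phase diagram into microscopically stable ($\lambda<1$) and unstable ($\lambda>1$) regions. Keup \textit{et al.}~\cite{Keup21} obtained a corresponding criterion from a replica theory of random asynchronous updating. In sparse Boolean networks such a criterion describes a branching process, and it has been justified rigorously for a logarithmic number of steps~\cite{Seshadhri11}. In a dense network its meaning is less clear, because $n$ flips add with random signs and reverse only about $\lambda\sqrt n$ inputs~\cite{Amari74,Vreeswijk98,YAS}. The distance is then predicted to settle near $\lambda^2$ neurons~\cite{Keup21}, and nothing in this expression is singular at $\lambda=1$.

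The order of updates is known to affect the outcome of threshold dynamics~\cite{Macauley09}, and an adversarial order can overturn majority dynamics on a random geometric graph~\cite{Balcan14}. For linear iterations, stability under arbitrary orders and delays is governed by the absolute values of the couplings~\cite{Chazan69}. We know of no earlier result that locates a transition under worst-case order in a dense random network.

Here we show that, for zero-mean connections, $\lambda=1$ is exactly such a transition. The reason is that $n$ neurons whose states can be set at will can have their effects aligned, and can then reverse any one of about $\lambda n$ inputs. The difficulty is that there are no delays: all neurons read the same present state, so each change disturbs the very neurons needed to make the next one. We overcome this with a recursive order of updates, whose length turns out to be nearly optimal on a logarithmic scale.

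\section{Random neural network}
\label{sec:model}

In the state $s\in\{-1,+1\}^N$, neuron $i$ receives the input
\begin{equation}
v_i(s)=\sum_{j=1}^N w_{ij}s_j+h .
\end{equation}
All $N^2$ connections, including the $w_{ii}$, are independent Gaussian variables of mean $0$ and variance $1/N$. This is the model of Ref.~\cite{YAS} with $\bar w=0$. Almost surely no input vanishes.

To \emph{update} neuron $i$ is to replace $s_i$ by $\sgn v_i(s)$. The synchronous dynamics $F$ updates all neurons at once, and we call its periodic points \emph{attractor states}. A \emph{schedule} is a finite sequence of single-neuron updates, each using the current state. It may be chosen with knowledge of the connections, and it may update some neurons many times and others never. The \emph{distance} between two states is the number of neurons in which they differ, and $s^p$ denotes $s$ with neuron $p$ flipped.

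We fix $0<\lambda<\infty$ and define $h>0$ by
\begin{equation}
\lambda=\frac{2\sqrt N}{\pi}\,e^{-h^2/2}.
\label{lambda}
\end{equation}
This is the quantity $NP$ of Ref.~\cite{YAS}, and $\lambda=1$ is its stability boundary $h=I_c$. We write $\ell=\log N$, so that $h^2=\ell+O(1)$. Throughout, $N$ is sufficiently large, and ``with high probability'' means with probability tending to one.

\begin{theorem}
\label{thm:sync}
For every $\lambda>0$ and $\epsilon>0$ there is a constant $K$ such that, with probability at least $1-\epsilon$, there are at most $K$ attractor states, any two are within distance $K$, and every synchronous trajectory reaches one within $K\log\ell$ steps.
\end{theorem}

\begin{theorem}
\label{thm:stable}
For $\lambda<1$ there is a constant $C$ such that the following holds with high probability. If any $k\le\sqrt N/\ell^2$ neurons of any attractor state $s$ are flipped, $k\ge1$, then no schedule leads farther than $Ck\ell$ from $s$.
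\end{theorem}

\begin{theorem}
\label{thm:unstable}
For $\lambda>1$ and $\epsilon>0$ there are constants $c,C>0$ such that, for each target $\tau\in\{-1,+1\}^N$ chosen independently of the connections, the following holds with probability at least $1-\epsilon$. For every attractor state $s$ there are at least $cN$ neurons $p$ such that some schedule of length at most $\exp(C\ell^2)$ leads from $s^p$ to within distance $\epsilon N$ of $\tau$.
\end{theorem}

\begin{theorem}
\label{thm:time}
For every $\lambda>0$ there is a constant $c>0$ such that the following holds with high probability. For every attractor state $s$ and every $p$, a schedule that starts at $s^p$ and moves a distance of at least $N^{0.4}$ has length at least $\exp(c\ell^2/\log\ell)$.
\end{theorem}

With high probability the matrix $W=(w_{ij})$ has bounded norm, so in \emph{every} state all but $O(N/\ell)$ neurons receive positive input. Attractor states therefore have mean activity $m=1-o(1)$. Even so, for $\lambda>1$, Theorem~\ref{thm:unstable} with $\tau=(-1,\dots,-1)$ drives $m$ to within $2\epsilon$ of $-1$.

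In the proofs, $c$ and $C$ are positive constants that may depend on $\lambda$ and may change from line to line.

\section{Distribution of inputs}

We measure inputs in units of the effect of one flip. For a reference state $s$, put
\begin{equation}
x_i=x_i(s)=\tfrac12\sqrt N\,v_i(s),\qquad g_{ij}=-\sqrt N\,w_{ij}s_j .
\end{equation}
Flipping the set of neurons with indicator vector $y$ changes $x$ to $x+Gy$, where $G=(g_{ij})$.

For fixed $s$, the $x_i$ are independent and their common law does not depend on $s$. Let $\mu=1/\sqrt{2\pi}$, the mean positive part of a standard Gaussian variable. Equation~(\ref{lambda}) gives
\begin{equation}
\Lambda(t)\equiv N\,{\rm Prob}[|x_i|\le t]=\frac{\lambda}{\mu}\int_0^t e^{-2r^2/N}\cosh\frac{2hr}{\sqrt N}\,dr .
\end{equation}
For $0\le v\le h$, concavity of $\log\cosh\sqrt u$ gives $\log\cosh(hv)\ge(v/h)^2\log\cosh h^2\ge v^2/2$. The integrand is thus at least $1$ up to $r=h\sqrt N/2$, where $\Lambda$ is already close to $N/2$. Hence
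\begin{equation}
\Lambda(t)=(1+o(1))\frac{\lambda t}{\mu}\quad\mbox{for }t=o(\sqrt{N/\ell}),\qquad
\Lambda(t)\ge\min\left(\frac{\lambda t}{\mu},\frac N3\right)\quad\mbox{for all }t\ge0.
\label{density}
\end{equation}
We also need the Gaussian integral
\begin{equation}
\kappa(\beta)\equiv N\,\E e^{-\beta x_i^2}=\frac{N}{\sqrt{1+b}}\exp\left(-\frac{bh^2}{2(1+b)}\right),\qquad b=\frac{\beta N}{2}.
\label{kappa}
\end{equation}
By Eq.~(\ref{lambda}), $\kappa(\beta)\le C\beta^{-1/2}$ whenever $\beta\ge h^2/N$.

The norm of an $n\times n$ standard Gaussian matrix exceeds $2\sqrt n+t$ with probability at most $e^{-t^2/2}$~\cite{Davidson01}. Take $t^2=9n\log(eN/n)$ and sum over $n$ and over the $\binom Nn^2$ submatrices. With high probability, for all $n\le N$, every submatrix $G'$ of $G$ with at most $n$ rows and $n$ columns then satisfies
\begin{equation}
\|G'\|^2\le Cn\log(eN/n).
\label{norm}
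\end{equation}
This holds for all reference states at once, since the signs of columns do not affect the norm. In particular, $|g_{ij}|\le C\sqrt\ell$.

\section{Attractors of the synchronous dynamics}

Call neuron $i$ \emph{unsatisfied} if $s_ix_i(s)<0$. Let $k(s)$ be the number of unsatisfied neurons, and let $V(s)$ be the sum of $x_i(s)^2$ over them. Because the law of the inputs does not depend on $s$, any function $\psi\ge0$ obeys
\begin{equation}
\E\sum_s\prod_i\psi(s_i,x_i(s))=\bigl(\E[\psi(+1,x_1)+\psi(-1,x_1)]\bigr)^N .
\label{sum}
\end{equation}
Sums of this kind are used to count fixed points of sparse networks in Ref.~\cite{Marcus26}. We use them to show that $F$ reduces $V$ for all states simultaneously.

\subsection{Contraction}

Equation~(\ref{sum}) gives $\E\sum_s e^{k(s)-\beta V(s)}\le e^{e\kappa(\beta)}$. By Markov's inequality, with probability at least $1-e^{-\gamma}$,
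\begin{equation}
k(s)\le\beta V(s)+e\kappa(\beta)+\gamma\quad\mbox{for all }s.
\label{kV}
\end{equation}

Let $K_t$ be the maximum of $k$ on the image of $F^t$. These images are nested. A neuron is unsatisfied in $F(s)$ exactly when its input has changed sign, and then $|x_i(F(s))|\le|x_i(F(s))-x_i(s)|$. Equation~(\ref{norm}) therefore gives $V\le CK_t^2\log(eN/K_t)$ on the image of $F^{t+1}$. With $\gamma=\ell$ we obtain
\begin{equation}
K_{t+1}\le C\beta K_t^2\log(eN/K_t)+e\kappa(\beta)+\ell .
\end{equation}
First take $\beta=c/N$ with $c$ small. By Eq.~(\ref{kappa}), $K_{t+1}/N\le\frac12(K_t/N)^{3/2}+N^{-c'}$ for some $c'>0$, so $K_t\le3N^{1-c'}$ after $O(\log\ell)$ steps. Next take $\beta=h^2/N$. Now $K_{t+1}\le C\ell^2N^{-c'}K_t+C\sqrt N$, so $K_t\le C\sqrt N$ after a bounded number of further steps. One step later, $V\le N^{1.1}$ on every trajectory.

To go further, let $n$ be an integer with $n_*\le n\le N^{0.4}$, where $n_*$ is a large constant, and take $\beta=n^{-2}$ and $\gamma=n$. Then $\kappa(\beta)\le Cn$. By Eq.~(\ref{kV}), $V(s)\le n^3$ implies $k(s)\le An$, where $A$ depends only on $\lambda$.

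Fix $s$ and condition on $x(s)$, with $k=k(s)\le An$. This determines $F(s)$. The new inputs are
\begin{equation}
x_i(F(s))=(1-2k/N)\,x_i+\xi_i,\qquad \xi_i=kh/\sqrt N+\sqrt{k(1-k/N)}\,Z_i,
\end{equation}
with independent standard Gaussian $Z_i$. A change of sign requires $\xi_i^2\ge x_i(F(s))^2+x_i^2/4$. Put $\theta=1/(8An)$. Since $\xi_i^2\le2k(1+Z_i^2)$, we have $\E e^{\theta\xi_i^2}\le\sqrt2\,e^{1/4}<2$. Also $\theta/4\ge\beta$ if $n_*\ge32A$. The conditional mean of $e^{\theta V(F(s))}$ is thus at most $\prod_i(1+2e^{-\beta x_i^2})$, and Eq.~(\ref{sum}) yields
\begin{equation}
\E\sum_{s:\,k(s)\le An}e^{\theta V(F(s))-\beta V(s)}\le e^{5\kappa(\beta)} .
\end{equation}
Apply Markov's inequality again. With probability at least $1-2e^{-n}$,
\begin{equation}
V(s)\le n^3\ \Longrightarrow\ V(F(s))\le Cn^2\quad\mbox{for all }s,
\end{equation}
where $C$ does not depend on $n_*$.

We sum the failure probabilities over $n\ge n_*$. Each application of $F$ then replaces $n$ by $\max(n_*,\lceil n^{3/4}\rceil)$ in the bound $V\le n^3$. So for every $\epsilon>0$ there is a constant $V_0=n_*^3$ such that, with probability at least $1-\epsilon$,
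\begin{equation}
V\le V_0\ \mbox{on the image of }F^t,\mbox{ for some }t\le C\log\ell .
\label{V0}
\end{equation}
This image contains all attractor states.

\subsection{Number and mutual distance of attractor states}

By Eq.~(\ref{sum}), the mean number of states with $V\le V_0$ is at most $e^{V_0+\kappa(1)}$, which is bounded in $N$.

The inputs of a neuron in two states at distance $dN$ are distributed as the end values of $h+Z_1\cos\phi+Z_2\sin\phi$ on $0\le\phi\le2\arcsin\sqrt d$. By Rice's formula, this process has on average $e^{-h^2/2}/\pi$ zeros per unit length. The probability of opposite signs, which is the distance map $\varphi(d)$ of Ref.~\cite{YAS}, is therefore at most $\sqrt d\,e^{-h^2/2}$.

To sum over pairs at distance $n\ge1$, hold this joint law of the inputs fixed, give weight $e$ to each differing neuron, divide by $e^n$, and drop the restriction on the distance. The sum factorizes as in Eq.~(\ref{sum}), giving
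\begin{equation}
\E\sum_{{\rm dist}(s,s')=n}e^{-V(s)-V(s')}
\le e^{-n}\left[1+(e-1)\varphi\!\left(\frac nN\right)+\frac{3e\kappa(1)}{N}\right]^N\le e^{-n+C\sqrt n}.
\end{equation}
This is summable in $n$. Hence both the size and the diameter of the set $\{V\le V_0\}$ are bounded in probability. The image in Eq.~(\ref{V0}) lies in this set and is mapped into itself, which proves Theorem~\ref{thm:sync}.

\subsection{The network seen from an attractor state}
\label{sec:plant}

An attractor state depends on the connections, so its inputs cannot be treated as independent. We remove this dependence by planting, as is done for random constraint satisfaction problems~\cite{Achlioptas08}. Let $Q$ be the probability law on pairs $(s,W)$ obtained by weighting the Gaussian law of $W$ with $e^{-V(s)}$. The normalization is $(1+\kappa(1)/N)^N$. By Eq.~(\ref{V0}), any set $B$ of pairs satisfies
\begin{equation}
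{\rm Prob}[(s,W)\in B\mbox{ for some attractor state }s]\le\epsilon+e^{V_0+\kappa(1)}Q(B).
\label{transfer}
\end{equation}
It is therefore enough to make failure probabilities arbitrarily small under $Q$.

Under $Q$, the pairs $(s_i,x_i)$ are independent. The density of $x_i$ is the original one multiplied by $(1+e^{-x_i^2})/(1+\kappa(1)/N)$, and $s_i=\sgn x_i$ with conditional probability at least $1/2$. Thus
\begin{equation}
{\cal N}(t)\equiv\#\{i:|x_i|\le t\}
\end{equation}
is binomial with mean $(1+o(1))\Lambda(t)+O(1)$. Given $(s,x)$, the rows of $G$ are independent standard Gaussian vectors conditioned on their sums $\sqrt N(h-v_i)$. We may therefore write
\begin{equation}
g_{ij}=\tilde g_{ij}+\alpha_i,\qquad \alpha_i=\frac{h-v_i}{\sqrt N}-\frac1N\sum_j\tilde g_{ij},
\end{equation}
where the $\tilde g_{ij}$ are standard Gaussian, independent of each other and of $(s,x)$. Gaussian tail bounds show that, with high $Q$-probability,
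\begin{equation}
\max_i|x_i|\le2\sqrt{N\ell},\qquad\max_i|\alpha_i|\le4\sqrt{\ell/N}.
\label{max}
\end{equation}

\section{Microscopically stable regime}

Let $\lambda<\lambda_1<\lambda_2<1$. For $1\le k\le\sqrt N/\ell^2$, put $t=Ak\ell$, with $A$ a large constant, and $S=\{i:|x_i|\le t\}$. By Eq.~(\ref{density}) and Chernoff's bound, $|S|\le\lambda_1t/\mu$ except with $Q$-probability $e^{-ct}$. Given such an $S$, each of the $2N$ sums $\sum_{j\in S}\max(\pm\tilde g_{ij},0)$ has mean at most $\lambda_1t$. By Gaussian concentration, it exceeds $\lambda_2t$ with probability at most $e^{-ct}$. If $cA\ge3$, all these bounds hold for all $k$ with high $Q$-probability. By Eq.~(\ref{max}), every subset of $S$ then changes every input by at most $(\lambda_2+o(1))t$ when it is flipped. By Eq.~(\ref{transfer}), this conclusion and the bound on $|S|$ hold with high probability at every attractor state.

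Now flip a set $D$ of $k$ neurons in an attractor state $s$. As long as only neurons of $S\cup D$ have changed, each input differs from its value at $s$ by at most
\begin{equation}
(\lambda_2+o(1))t+Ck\sqrt\ell<t .
\end{equation}
On the event (\ref{V0}), a neuron outside $S\cup D$ is satisfied at $s$, because $|x_i|>t>\sqrt{V_0}$. Its input keeps its sign, so no update changes it. By induction, only the $O(k\ell)$ neurons of $S\cup D$ ever change. Since $\epsilon$ is arbitrary and $A$ does not depend on it, Theorem~\ref{thm:stable} follows.

\section{Microscopically unstable regime}

We arrange the neurons in geometrically growing levels according to their distance from threshold. At the bottom is a core of neurons with strong self-inhibition, each of which reverses whenever it is updated. A neuron in a higher level is reversed by aligning the lower levels with its connections. Each level also deviates slightly from the required alignment, so as to cancel the disturbance that would otherwise reach the neurons far below it.

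We work under $Q$. Put $q=\lambda^{1/3}>1$, and fix $0<\delta<\epsilon/2$ with $1-3\delta>1/q$. Let $\eta>0$ be arbitrary, and let $n_0$ be a sufficiently large constant depending on $\lambda$, $\delta$, and $\eta$. In this section $c$ and $C$ may depend on $\delta$, but not on $n_0$. Choose integers
\begin{equation}
n_0<n_1<\dots<n_J=N-1,\qquad \sqrt q\le n_a/n_{a-1}\le q,
\end{equation}
so that $J\le C\ell$.

\subsection{Hierarchy of neurons}

The number of neurons with $s_i=+1$, $0<x_i\le t_0$, and $\tilde g_{ii}\ge11n_0$ is binomial, and its mean can be made arbitrarily large by choosing the constant $t_0$ large. So with probability at least $1-\eta$ there are at least $n_0$ of them. Let the \emph{core} $L_0$ consist of the first $n_0$. Also, with probability at least $1-\eta$,
\begin{equation}
{\cal N}(\mu n_a/q^2)\ge n_a+1\quad\mbox{for }1\le a\le J.
\label{rank}
\end{equation}
Indeed, for $n_a\le N^{0.6}$ the mean is at least $(q-o(1))n_a$ by Eq.~(\ref{density}), and the inequality fails with probability at most $e^{-cn_a}$. For larger $n_a$ it follows from Eq.~(\ref{max}).

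Call $p\notin L_0$ a \emph{trigger} if
\begin{equation}
-6n_0\le x_i+\tilde g_{ip}\le-5n_0\quad\mbox{for all }i\in L_0 .
\label{trigger}
\end{equation}
Given $(s,x,L_0)$, neurons outside the core are triggers independently, with a common probability $\rho$. We have $\rho\ge\rho_0>0$, where $\rho_0$ depends only on $n_0$ and $t_0$.

Fix a trigger $p$, and let $x_i'=x_i+g_{ip}$ be the inputs at $s^p$. List the neurons outside $L_0\cup\{p\}$ by increasing $|x_i|$, and divide the list into consecutive levels $L_1,\dots,L_J$, where $L_a$ has $n_a-n_{a-1}$ members. Put $\nu_i=n_a$ for $i\in L_a$, $0\le a\le J$. Then \emph{discard} each $j\in L_1\cup\dots\cup L_J$ for which $|\tilde g_{ij}|>\nu_i^{0.01}$ for some $i\ne p$. From now on $L_a$ denotes the retained neurons. Neither $p$ nor the discarded neurons will be updated.

Let $G_a$ consist of the columns of $G$ indexed by $L_a$, and write
\begin{equation}
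L_{\le a}=L_0\cup\dots\cup L_a,\quad \Delta_a=n_a^{0.52},\quad
I_a=\{i\in L_{\le a}:\nu_i\le n_a^{0.6}\},\quad I_a'=\{i\in L_{\le a}:\nu_i\le n_a^{0.9}\}.
\end{equation}
Note that $|I_a|\le n_a^{0.6}$ and $|I_a'|\le n_a^{0.9}$.

For $i\in L_a$, $a\ge1$, let $H_i$ be the union of the levels $L_b$ with $b<a$ and $n_b^2\ge n_a$. The pattern of flips that pushes $i$ toward the sign $\sigma=\pm1$ is
\begin{equation}
\omega^{i\sigma}_j=\mathbf 1[\sigma\tilde g_{ij}>0],\qquad j\in H_i .
\end{equation}
The target pattern is $\omega^\tau_j=\mathbf 1[\tau_j\ne s_j]$. For $a\ge1$, let $\Omega_a$ consist of the restrictions to $L_a$ of $\omega^\tau$, of the all-ones vector $\mathbf 1$, and of every $\omega^{i\sigma}$ with $L_a\subset H_i$. Then $|\Omega_a|\le2n_a^2+2$.

\begin{lemma}
\label{lem:prop}
Condition on $(s,x,L_0)$ and on $p$ being a trigger. Outside an event of conditional probability at most $\eta$, Eqs.~(\ref{max}) and (\ref{rank}) imply the following for all $1\le a\le J$.

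(i) At most a fraction $\delta$ of level $a$ is discarded, and $|g_{ij}|\le2\nu_i^{0.01}$ for $j\in L_a$ and $i\ne p$.

(ii) For $i\in L_0$, we have $x_i'\le-4n_0$, $x_i'+g_{ii}\ge4n_0$, and $\sum_{j\in L_0,\,j\ne i}|g_{ij}|\le2n_0$.

(iii) For $i\in L_a$ and $\sigma=\pm1$,
\[
|x_i'|\le\mu n_{a-1}/q+\sqrt{n_a},\qquad \sigma\sum_{j\in H_i}g_{ij}\omega_j^{i\sigma}\ge(1-2\delta)\mu n_{a-1}.
\]

(iv) For $\omega\in\Omega_a$ and $i\in L_{\le a}$, we have $|(G_a\omega)_i|\le\Delta_a$.

(v) For every real vector $f$ indexed by $I_a'$, there is a real vector $z$ with $G_az=f$ on $I_a'$ and $\|z\|_\infty\le C\|f\|_2/n_a$.
\end{lemma}

\textit{Proof.} Under the conditioning the $\tilde g_{ij}$ remain independent. Only diagonal entries and the entries in Eq.~(\ref{trigger}) have altered laws. Outside the core, a diagonal entry is at worst conditioned to be less than $11n_0$. Neurons are therefore discarded independently, each with probability at most $\sum_b4n_b\exp(-n_b^{0.02}/2)\le\delta/2$. So (i) fails at level $a$ with probability at most $e^{-cn_a}$.

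Condition also on the discarded set, assuming (i). The off-diagonal entries of retained columns are independent standard Gaussian variables, restricted to $|\tilde g_{ij}|\le\nu_i^{0.01}$ if $j\notin L_0$. They are symmetric, their even moments are at most the Gaussian ones, and their variances are at least $1/2$. Their mean positive parts tend to $\mu$ uniformly as $n_0\to\infty$.

The first two inequalities in (ii) follow from Eq.~(\ref{trigger}), $\tilde g_{ii}\ge11n_0$, and $\alpha_i=o(1)$. The third fails with probability at most $n_0e^{-cn_0}$.

For (iii), Eq.~(\ref{rank}) gives $|x_i|\le\mu n_a/q^2\le\mu n_{a-1}/q$, and $\tilde g_{ip}$ is standard Gaussian. Up to an error $o(n_a)$ from $\alpha_i$, the second expression is a sum of $|H_i|\ge(1-\delta)n_{a-1}-\sqrt{n_a}$ independent positive parts. Each inequality therefore fails with probability at most $e^{-cn_a}$.

For (iv), the patterns in $\Omega_a$ depend on $\tilde g$ only through rows above level $a$, so they are independent of row $i$. Hence $|\sum_{j\in L_a,\,j\ne i}\tilde g_{ij}\omega_j|>\Delta_a/2$ has probability at most $2\exp(-n_a^{0.04}/8)$. The diagonal term and $\alpha_i$ contribute at most $n_a^{0.01}+4\sqrt{n_a\log n_a}\le\Delta_a/2$, where we used $\ell/N\le(\log n_a)/n_a$.

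Property (v) is a representation of Kashin type~\cite{Lyubarskii10}. For a unit vector $\xi$ on $I_a'$, the variables $Y_j=\sum_i\xi_i\tilde g_{ij}$, $j\in L_a$, are independent, with $\E Y_j^2\ge1/2$ and $\E Y_j^4\le3$. The Paley--Zygmund inequality gives ${\rm Prob}[|Y_j|\ge1/2]\ge1/48$. Since $|L_a|\ge cn_a$, we have $\sum_j|Y_j|\ge cn_a$ except with probability $e^{-cn_a}$. Take a union bound over a $1/n_a$-net of the unit sphere, of size at most $\exp(Cn_a^{0.9}\log n_a)$. The sum is Lipschitz in $\xi$ with constant $n_a^{1.46}$, so the lower bound extends to all unit vectors. Replacing $\tilde g$ by $g$ changes each $Y_j$ by at most $4N^{0.45}\sqrt{\ell/N}=o(1)$. Now $\sum_j|\sum_i\xi_ig_{ij}|$ is the support function of the image of the cube $\|z\|_\infty\le1$ in the coordinates $I_a'$. This convex image therefore contains the Euclidean ball of radius $cn_a$, which is (v).

The total failure probability is at most $\sum_{a\ge0}n_a^C\exp(-cn_a^{0.04})<\eta$. $\square$

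The construction that follows uses only properties (i)--(v).

\subsection{Cancellation of disturbances}

A \emph{configuration} $y=(y_0,\dots,y_J)$, with $y_a\in\{0,1\}^{L_a}$, records which neurons differ from $s^p$. The disturbance caused by level $a$ and the levels above it is
\begin{equation}
u^a=\sum_{b\ge a}G_by_b,\qquad u^{J+1}=0,
\end{equation}
and the actual input is $x'+u^0$. For $1\le a\le J$ and $i\in L_{\le a}$, define tolerances, starting from $r_{J+1}=0$, by
\begin{equation}
r_a(i)=\begin{cases}\Delta_a,&i\in I_a,\\ r_{a+1}(i)+\nu_i^{0.95},&i\notin I_a.\end{cases}
\end{equation}
The second case requires $\nu_i\le n_a<\nu_i^{5/3}$, so it occurs for at most $C\log\nu_i$ levels. The recursion ends at $0$ or at some $\Delta_b\le C\nu_i^{0.87}$. Hence
\begin{equation}
r_a(i)\le\nu_i^{0.96}\quad\mbox{for }i\in L_{\le a}\setminus I_a .
\label{tol}
\end{equation}
For $k=0,1,2$, we call level $a\ge1$ \emph{$k$-balanced} if
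\begin{equation}
|u_i^a|\le r_a(i)+k\Delta_a\quad\mbox{for all }i\in L_{\le a}.
\end{equation}
This condition does not involve the states of the levels below $a$. The fictitious level $J+1$ always counts as balanced.

We use Hoeffding's inequality~\cite{Hoeffding63} in the following form. A sum of at most $n$ terms, each of absolute value at most $2n^{0.01}$, deviates from its mean by more than $n^{0.52}$ with probability at most $2\exp(-n^{0.02}/8)$. The terms may be independent, or drawn from a finite list without replacement.

\begin{lemma}
\label{lem:adjust}
Let $1\le a\le J$, let level $a+1$ be $2$-balanced, and let $\omega\in\Omega_a$. There is a choice of $y_a$ that makes level $a$ $0$-balanced and differs from $\omega$ in at most $n_a^{0.9}$ places.
\end{lemma}

\textit{Proof.} We find a fractional solution and round it at random~\cite{Raghavan87}. Put $\theta=n_a^{-0.17}$ and $z^0=(1-2\theta)\omega+\theta\mathbf 1$. By (iv), $|(G_az^0)_i|\le\Delta_a$ on $L_{\le a}$. Let $f=-u^{a+1}-G_az^0$ on $I_a$, and $f=0$ on $I_a'\setminus I_a$. Since $I_a\subset I_{a+1}$ for $a<J$, the entries of $f$ are at most $C\Delta_a$ in absolute value, and $\|f\|_2\le Cn_a^{0.82}$. By (v) there is $z^1$ with $G_az^1=f$ on $I_a'$ and $\|z^1\|_\infty\le\theta$.

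The entries of $z=z^0+z^1$ lie in $[0,1]$ and within $2\theta$ of those of $\omega$. Draw the entries of $y_a$ independently with means $z$. By Markov's and Hoeffding's inequalities, some outcome differs from $\omega$ in at most $n_a^{0.9}$ places and has $|(G_a(y_a-z))_i|\le\Delta_a$ on $L_{\le a}$.

For $i\in I_a$ we have $(u^{a+1}+G_az)_i=0$, so $|u_i^a|\le\Delta_a$, as required. Now let $i\in L_{\le a}\setminus I_a$. The quantity $|(G_az^1)_i|$ vanishes if $i\in I_a'$, and otherwise is at most $2n_a^{0.84}\le2\nu_i^{0.94}$ by (i). Since $\Delta_a\le\nu_i^{0.87}$,
\[
|u_i^a|\le r_{a+1}(i)+C\Delta_a+2\nu_i^{0.94}\le r_a(i).\qquad\square
\]

\begin{lemma}
\label{lem:order}
Fix the levels above $a\ge1$, and suppose that $y_a$ and $y_a'$ both make level $a$ $1$-balanced. The entries in which they differ can be changed one at a time so that level $a$ stays $2$-balanced.
\end{lemma}

\textit{Proof.} Change them in a uniformly random order. After a given number of changes, the mean of $u^a$ is a convex combination of its two end values, so it obeys the bounds for $1$-balance. By Hoeffding's inequality and a union bound over at most $n_a^2$ pairs of a step and a neuron, some order keeps every $u_i^a$, $i\in L_{\le a}$, within $\Delta_a$ of its mean. $\square$

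\subsection{Recursive schedule}

It remains to realize these changes by actual updates. Call a configuration \emph{$a$-ready} if level $a+1$ is $2$-balanced and levels $1,\dots,a$ are $1$-balanced.

\begin{lemma}
\label{lem:move}
Let $0\le a\le J$, and let $y$ and $y'$ be $a$-ready configurations that agree above level $a$. A schedule that updates only neurons of $L_{\le a}$ leads from $y$ to $y'$ in at most $T_a=\prod_{b\le a}(n_b+1)-1$ steps.
\end{lemma}

\textit{Proof.} First let $a=0$ and $i\in L_0$. By Eq.~(\ref{tol}), $|u_i^1|\le n_0^{0.96}+2\Delta_1\le n_0$. By (ii), the input of $i$ is then negative when its state is $+1$ and positive when its state is $-1$, whatever the rest of the core does. Every update of a core neuron reverses it, so $n_0$ updates suffice.

Now let $a\ge1$, and assume the statement for $a-1$. We change $y_a$ into $y_a'$ in the order given by Lemma~\ref{lem:order}, and show that the configuration is $(a-1)$-ready after each change. It is so at the start.

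Suppose that neuron $i\in L_a$ must next take the state $\sigma$. We define a configuration $\hat y$ that agrees with the current one from level $a$ upward. Apply Lemma~\ref{lem:adjust} to the levels $b=a-1,\dots,1$ in turn, with the pattern $\omega^{i\sigma}$ if $L_b\subset H_i$ and the pattern $\mathbf 1$ otherwise. On the core, take $\omega^{i\sigma}$ if $L_0\subset H_i$ and $0$ otherwise. Levels $1,\dots,a-1$ are $0$-balanced in $\hat y$. So $\hat y$ is $(a-1)$-ready, and by induction it can be reached in at most $T_{a-1}$ updates.

In $\hat y$, the input of $i$ differs from $x_i'+\sum_{j\in H_i}g_{ij}\omega_j^{i\sigma}$ by three terms. The term $u_i^a$, which includes the self-connection, has size at most $n_a^{0.96}+2\Delta_a$ by Eq.~(\ref{tol}). Departures from $\omega^{i\sigma}$ contribute at most $2n_a^{0.01}\sum_{b<a}n_b^{0.9}\le Cn_a^{0.91}$. The lower levels outside $H_i$ contribute at most $2n_a^{0.51}$. By (iii), $\sigma$ times the input is at least
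\begin{equation}
\left(1-2\delta-\frac1q\right)\mu n_{a-1}-Cn_a^{0.96}>0 .
\end{equation}
Updating $i$ therefore gives it the state $\sigma$.

For $1\le b<a$, this flip changes each entry of $u^b$ on $L_{\le b}$ by at most $2n_b^{0.01}\le\Delta_b$. Those levels are now $1$-balanced, and level $a$ is $2$-balanced by the choice of order. The configuration is again $(a-1)$-ready.

When level $a$ equals $y_a'$, one more use of the induction hypothesis leads to $y'$, which is also $(a-1)$-ready. The number of updates is at most $n_a(T_{a-1}+1)+T_{a-1}=T_a$. $\square$

The state $s^p$ is the configuration $y=0$, which is $J$-ready. Applying Lemma~\ref{lem:adjust} to the levels $J,\dots,1$ with the pattern $\omega^\tau$ gives another $J$-ready configuration, whose distance from $\tau$ is at most
\begin{equation}
\delta N+n_0+1+\sum_an_a^{0.9}\le\epsilon N .
\end{equation}
Lemma~\ref{lem:move} connects the two in at most $N^{J+1}\le\exp(C\ell^2)$ updates.

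Finally, we count the triggers for which this works. Given $(s,x,L_0)$, there are at least $2\rho N/3$ triggers with high probability. The mean number of triggers for which the exceptional event of Lemma~\ref{lem:prop} occurs is at most $\eta\rho N$, so their number exceeds $\rho N/3$ with probability at most $3\eta$. Altogether, at least $\rho_0N/3$ triggers succeed, except with $Q$-probability $5\eta+o(1)$. Apply Eq.~(\ref{transfer}) with $\epsilon/2$ in place of $\epsilon$, and then take $\eta$ small. This proves Theorem~\ref{thm:unstable}.

\section{The time needed for amplification}

We now show that every schedule must have a similarly nested structure: one move over a distance $r$ requires many moves over the distance $r/\ell$.

Put $R=\lceil N^{0.4}\rceil$. Suppose that two states are within distance $r\le R+1$, and that $n$ of their inputs differ by more than $t\ge N^{0.3}/2$. Equation~(\ref{norm}) gives $nt^2\le C\ell r\max(n,r)$. This excludes $n>r$, so
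\begin{equation}
n\le C\ell r^2/t^2 .
\label{few}
\end{equation}
By Eqs.~(\ref{density}) and (\ref{transfer}) and Chernoff's bound, with high probability every attractor state $s$ has ${\cal N}(2t)\le Ct$ for $N^{0.3}\le t\le R$. Together with Eq.~(\ref{few}), this gives a constant $A\ge1$ such that every state $s'$ within distance $R+1$ of $s$ satisfies
\begin{equation}
\#\{i:|x_i(s')|\le t\}\le At\quad\mbox{for }N^{0.3}\le t\le R.
\label{near}
\end{equation}
On the event (\ref{V0}), a neuron $i\ne p$ that is unsatisfied at $s^p$ has $|x_i(s)|\le\sqrt{V_0}+C\sqrt\ell$. So at most $AN^{0.3}+1$ neurons are initially unsatisfied.

Follow a schedule from $s^p$ until it first reaches distance $R$ from $s^p$. For an integer $1\le r\le R$, cut the path into consecutive \emph{$r$-segments}, each ending when it first reaches distance $r$ from its own starting state. Let $M(r)\ge1$ be the number of complete segments. There may also be one incomplete segment at the end. Assume that $r\ge N^{0.35}$.

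Let $a_i$ be the number of complete $r$-segments at whose two ends neuron $i$ has different states, so that $\sum_ia_i=rM(r)$. Let $b_i$ be the number of complete $r$-segments in which its input changes sign. Select one flip of $i$ in each of its $a_i$ segments. The input changes sign at some step from each selected flip up to, but not including, the next one. It also does so before the first selected flip, unless $i$ is initially unsatisfied. Choose one sign change in each of these intervals. A segment containing three of them would contain two selected flips, which is impossible. Thus $a_i\le2b_i$, or $a_i\le2b_i+1$ if $i$ is initially unsatisfied, and
\begin{equation}
\sum_ib_i\ge rM(r)/3 .
\label{lower}
\end{equation}

We bound the same sum from above. Put $t=r/(6A)$. By Eq.~(\ref{near}), at most $r/6$ inputs lie within $t$ of zero at the start of an $r$-segment. Any other input that changes sign in the segment must move by more than $t$ from its starting value.

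Put $r'=\lfloor r/\ell\rfloor$, and superimpose the cuts for $r$ and for $r'$. This gives at most $M(r)+M(r')+1$ pieces. Within a piece, each input varies by at most $2r'C\sqrt\ell<t/2$. An input that has moved by more than $t$ somewhere in a piece has therefore moved by more than $t/2$ at the first state of that piece. By Eq.~(\ref{few}), there are at most $C\ell$ such inputs per piece. Hence
\begin{equation}
\sum_ib_i\le rM(r)/6+C\ell\,[M(r)+M(r')+1].
\end{equation}
Comparison with Eq.~(\ref{lower}) gives
\begin{equation}
M(\lfloor r/\ell\rfloor)\ge N^{0.3}M(r).
\end{equation}
Starting from $r=R$, we can apply this at least $c\ell/\log\ell$ times before $r$ falls below $N^{0.35}$. The length of the schedule is at least the last value of $M$, which proves Theorem~\ref{thm:time}.

\section{Discussion}

The one-flip criterion of Ref.~\cite{YAS}, including its numerical constant, marks an exact transition of the network with zero-mean connections. The transition cannot be detected by a divergence of the synchronous period, which stays bounded in probability for every fixed $\lambda$. It concerns the largest damage that one flip can cause when the order of updates is unrestricted. This damage jumps from $O(\log N)$ neurons to almost all $N$ as $\lambda$ passes through $1$. In this sense, microscopic stability is the condition under which the macroscopic activity withstands every single flip regardless of timing.

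The result is asymptotic and concerns the worst case. The constant $n_0$ in our construction is very large, and Theorem~\ref{thm:time} shows that in a large network no schedule of polynomial length produces macroscopic damage. Uniformly random updating follows our schedule with positive probability, but we have not shown that it typically amplifies a flip. We have also not treated $\lambda=1$ itself, a nonzero mean connection, or networks without the self-connections that drive the core. The macroscopically bistable regime is of particular interest, because a reversal of the activity there could persist after synchronous updating resumes.

\end{document}
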